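# A quantum EigenGame without error accumulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential methods for excited states pass the errors of earlier states on to later ones. The quantum EigenGame of Quiroga, Han and Kyrillidis does so too, although it measures something that overlap penalties do not: the Hamiltonian matrix element between a player and each parent. We show that this measurement can remove inherited error altogether. We give a parameter-free utility whose only local maximizer is the exact $i$-th eigenstate, provided that all Ritz values of the parents exceed the $i$-th eigenvalue. For an arbitrary ansatz, the parents' errors only multiply a player's own error by an explicit constant. Both the threshold and the leading constant are optimal among all utilities built from these measurements, and energies and overlaps alone do not suffice. We also give convergence and shot-noise guarantees.

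## 1 Introduction

The Variational Quantum Eigensolver (VQE) [1] has a simple guarantee: if the ansatz contains the ground state, that state optimizes the objective. Sequential methods for excited states usually lose this guarantee. They push each new state away from approximations of the earlier ones, to which the true eigenstate is not orthogonal. Even a perfect ansatz with a perfect optimizer then returns the wrong state.

**This paper's focus: the mixed matrix element.** QuantumGame [2] adapts EigenGame [3] to Hamiltonians. Each player seeks one eigenstate and is penalized through the quantities $\langle v_j|M|x\rangle$, where $x$ is its own state and the $v_j$ are the states of its predecessors, called parents. Measuring these takes a controlled interference circuit, which Variational Quantum Deflation (VQD) [4] avoids. Yet both methods inherit error. In [2], controlling it puts the factor $[(k-1)!\prod_j 16\lambda_1/g_j]^2$ into the iteration bound for $k$ states, where the $g_j$ are the eigengaps.

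*What can the mixed matrix element achieve that an overlap cannot?*

**Motivation and our contributions.** EigenGame was designed for covariance matrices, whose spectrum has a natural zero. A Hamiltonian has none, and the utility changes when a constant is added to it. We use this freedom to answer the question.

- *Algorithmic framework:* Each player chooses its own zero of energy. The exact eigenstate becomes its unique best response to every profile of parents above an explicit threshold (Theorem 1).
- *Error accumulation:* A player only has to be accurate to within one eigengap for its successor to be exact. For restricted ansatzes, the error bound has no additive term from the parents (Theorems 2 and 3).
- *Optimality:* The mixed matrix element is necessary, the threshold is sharp, and the leading constant is the best possible (Theorem 4).
- *Cost:* State-vector gradient ascent needs a number of steps linear in $k$ and in the inverse gap, up to logarithms. At high precision, the leading shot cost of an evaluation is that of one energy measurement (Theorems 5 and 6).

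## 2 Background

**Notation.** As in [2], we maximize; the lowest levels are obtained by negating the Hamiltonian. Let $M\in\mathbb C^{n\times n}$ be Hermitian, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $e_1,\dots,e_n$. We assume $k<n$ and $g_i=\lambda_i-\lambda_{i+1}>0$ for $i\le k$. Put
$$g_\star=\min_{i\le k}g_i,\qquad W=\lambda_1-\lambda_n,\qquad H_k=\sum_{j\le k}1/j .$$
A state is a unit vector $x$, with energy $E(x)=x^\dagger Mx$. Its error as an approximation of $e_i$ is
$$\mathcal E_i(x)=x^\dagger|M-\lambda_i|x=\sum_j|\lambda_j-\lambda_i|\,|e_j^\dagger x|^2 .$$
This bounds both $|E(x)-\lambda_i|$ and $g_\star\sin^2\angle(x,e_i)$. For $i=1$ it is the usual VQE energy error.

**Ritz values.** The Ritz values of a subspace are the eigenvalues of the compression of $M$ to it. The least Ritz value of an $i$-dimensional subspace is at most $\lambda_i$. This is the Courant–Fischer principle, known in chemistry as the Hylleraas–Undheim–MacDonald theorem [5]. Optimizing that value can give the exact energy from inexact parents [6]. However, it determines the new state only modulo their span, and the eigenvector is obtained as a superposition of $i$ circuits.

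**Earlier approaches to inherited error.** Error propagation in deflation is bounded in [2, 4, 7]. Projection deflation is lossless for the summed energy [8], but each individual state is still forced to be orthogonal to inexact parents. Subspace objectives [9, 10] optimize all states together.

Objectives that single out one excited state globally usually need $\langle M^2\rangle$ and a target energy [11]. An alternative uses the norm of the energy gradient together with guessed properties of the target [12].

The closest work is by Bacalis [13, 14]. In our sign convention his functional is
$$E(x)-\frac{2}{1-\sum_{j<i}|v_j^\dagger x|^2}\sum_{j<i}\frac{|v_j^\dagger(M-E(x))x|^2}{E(v_j)-E(x)} .$$
He observed that the shifted matrix element vanishes at an eigenstate whatever the parents are, and that the weight 2 reverses the unstable directions. We use both ideas. His conclusion is that $e_i$ is a *local* optimum, under Hessian conditions expanded in the parents' errors. It is not a global optimum, because the functional equals $\lambda_1$ at $e_1$. We obtain a global principle, its exact range of validity, and its optimal error constant.

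## 3 An EigenGame with a moving zero of energy

**Where should the zero be?** The utility of player $i$ in [2, 3] is
$$x^\dagger Mx-\sum_{j<i}\frac{|v_j^\dagger Mx|^2}{v_j^\dagger Mv_j}. \tag{1}$$
Let $V=[v_1,\dots,v_{i-1}]$, $A_s=M-s$ and $G(s)=V^\dagger A_sV$. Consider
$$u_s(x)=x^\dagger B_sx,\qquad B_s=A_s-2A_sVG(s)^{-1}V^\dagger A_s. \tag{2}$$
This differs from (1) in three ways. The zero of energy is at $s$, the penalty is doubled, and the off-diagonal entries of $G$ are kept, as in Schur complement deflation [15].

Let $\rho_i(x)$ be the least Ritz value of $\operatorname{span}(V,x)$. We place the zero at $s=\rho_i(x)$ and pay the player $s+u_s(x)$. By Lemma 7 this simplifies to the following expression, which we take as the definition:
$$\boxed{F_i(x)=2\rho_i(x)-E(x).} \tag{3}$$
We set $F_i(x)=-\infty$ if $v_1,\dots,v_{i-1},x$ are linearly dependent.

The first player has $F_1=E$, and adding a constant to $M$ adds the same constant to every $F_i$. With $Y=[V,x]$, evaluating (3) needs only the $i\times i$ matrices $Y^\dagger Y$ and $Y^\dagger MY$. The interference circuit of [2] measures both, with observables $I$ and $M$.

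**How good must the parents be?** Call the parents of player $i$ *admissible* if $G(\lambda_i)\succ0$. Equivalently, they are independent and the least Ritz value $\mu_i$ of their span satisfies
$$\Delta_i:=\mu_i-\lambda_i>0 .$$
For the second player this says only that $E(v_1)>\lambda_2$.

Write $M-\lambda_i=A_+-A_-$ for the decomposition into positive and negative parts. For admissible parents define
$$\gamma_i^2=\max_{0\ne v\in\operatorname{span}V}\frac{v^\dagger A_-v}{v^\dagger A_+v}<1,\qquad \kappa_i=\frac{1+\gamma_i}{1-\gamma_i}.$$
By convention $\Delta_1=\infty$ and $\kappa_1=1$.

The following algorithm alternates gradient ascent on (2) with updates of the zero.

> **Algorithm 1: player $i$**
>
> **Input:** parents $V$, offset $\tau>0$, step size $1/\Lambda$, counts $N$ and $R$.
>
> Choose any state $x\notin\operatorname{span}V$. Repeat $R$ times:
> 1. Set $s\leftarrow\rho_i(x)-\tau$.
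> 2. Draw a new state $x$ uniformly at random.
> 3. Repeat $N$ times: set $x\leftarrow x+B_sx/\Lambda$ and normalize.
>
> **Return** $x$.

**Theoretical guarantees.** Our first result says that $e_i$ is a dominant strategy against admissible parents.

**Theorem 1** (Exact eigenstates from inexact parents). *For arbitrary parents, $F_i\le\lambda_i$. If the parents are admissible, then $F_i(e_i)=\lambda_i$, every local maximizer of $F_i$ on the unit sphere is a multiple of $e_i$, and every state satisfies*
$$\sin^2\angle(x,e_i)\le\Big(\frac1{g_i}+\frac2{\Delta_i}\Big)\big(\lambda_i-F_i(x)\big).$$

A player's payoff is a lower bound on $\mu_{i+1}$, so admissibility passes down the hierarchy.

**Theorem 2** (No error accumulation). *Let the players choose $v_1,\dots,v_k$ in order, with regrets $L_i=\sup_{\|x\|=1}F_i(x)-F_i(v_i)$. Suppose $L_i<g_i$ for all $i<k$. Then, for $2\le i\le k$, the parents of player $i$ are admissible, $\Delta_i\ge g_{i-1}-L_{i-1}$, and*
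$$\sin^2\angle(v_i,e_i)\le L_i\Big(\frac1{g_i}+\frac2{g_{i-1}-L_{i-1}}\Big),\qquad \gamma_i^2\le\sum_{j<i}\frac{L_j}{\lambda_j-\lambda_i}.$$

Next, let player $i$ be restricted to an arbitrary set of states $\mathcal A_i$, and put $\mathcal E_i^\star=\inf_{\mathcal A_i}\mathcal E_i$. A *$\delta_i$-best response* is a state $v_i\in\mathcal A_i$ with $F_i(v_i)\ge\sup_{\mathcal A_i}F_i-\delta_i$.

**Theorem 3** (Arbitrary ansatzes).

*(a) Suppose the parents are admissible and $\nu:=\sqrt{(\kappa_i\mathcal E_i^\star+\delta_i)/\Delta_i}<1/4$. Then every $\delta_i$-best response satisfies*
$$\mathcal E_i(v_i)\le(1+40\nu)\,(\kappa_i^2\,\mathcal E_i^\star+\kappa_i\delta_i).$$

*(b) Suppose every player $i\le k$ plays a $\delta_i$-best response, and $\mathcal E_i^\star+\delta_i\le\eta g_\star/H_k$ with $\eta\le10^{-3}$. Then, for every $i\le k$,*
$$\mathcal E_i(v_i)\le(1+60\sqrt\eta)\,(\mathcal E_i^\star+\delta_i).$$

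Thus parents with error of order $g_\star/\log k$ let a player reach any accuracy that its own ansatz and optimizer allow.

To state the converse, define a *rule* to be any function $\Phi(Y^\dagger Y,Y^\dagger MY)$ with values in $[-\infty,\infty]$. No regularity is assumed. A rule is *exact* at $(M,V)$ if it attains its maximum over states $x$ and every maximizer is a multiple of $e_i$.

**Theorem 4** (Optimality). *Let $2\le i\le k$ and $n\ge2i$, and let the parents be linearly independent.*

*(a) If $e_i$ is neither contained in nor orthogonal to $\operatorname{span}V$, then no rule that ignores $V^\dagger Mx$ is exact at $(M,V)$.*

*(b) There is a rule that is exact at $(M',V)$ for all Hermitian $M'$ near $M$ if and only if the parents are admissible.*

*(c) Fix $M$ and $\gamma\in(0,1)$. There are admissible parents with $\gamma_i=\gamma$, and two states $x_\pm$ that every rule scores equally, such that*
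$$\mathcal E_i(x_+)=\kappa_i^2\,\mathcal E_i(x_-)>0 .$$
*These errors can be made arbitrarily small while $\Delta_i$ stays bounded away from zero.*

On the ansatz $\{x_+,x_-\}$, the state $x_+$ is a best response under every rule. Hence no rule improves the constant $\kappa_i^2$ in Theorem 3(a), even one designed with knowledge of the spectrum.

**Theorem 5** (Convergence for all players). *Suppose the parents are admissible. Let $\bar g=\min(g_i,\Delta_i)$, $0<\epsilon\le\bar g$, $0<\xi<1$ and $\Lambda\ge7\kappa_iW$. Run Algorithm 1 with*
$$\tau=\frac{\epsilon}{55},\qquad R=1+\Big\lceil4\ln\frac{2W}\tau\Big\rceil,\qquad N=\Big\lceil\frac{8\Lambda}{\bar g}\ln\frac{8nR\Lambda}{\xi\tau}\Big\rceil .$$
*With probability at least $1-\xi$, its output has regret at most $\epsilon$. Consequently, for $0<\phi<1$ and with probability at least $1-\xi$, all $k$ players reach $\sin\angle(v_i,e_i)\le\phi$ in a total of*
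$$O\Big(\frac{kW}{g_\star}\log^2\frac{nW}{g_\star\phi\,\xi}\Big)\quad\text{gradient steps.}$$

**Theorem 6** (Shot noise). *Let $M$ be a real combination of Pauli strings whose coefficients have absolute sum at most 1. Suppose $G(\lambda_i)\succeq8\zeta I$ for a known $\zeta>0$, and let $0<\tau\le\Delta_i/120$. For any state $x$ there is an estimate $\widehat F$ such that, with probability at least $1-\xi$, we have $\widehat F\le F_i(x)$ and*
$$\lambda_i-\widehat F\le13\big(\lambda_i-F_i(x)\big)+20\tau\qquad\text{if }\lambda_i-F_i(x)\le\Delta_i/120 .$$
*Up to a factor $O(\log(2k/\xi))$, it uses $\tau^{-2}$ energy shots, $k^2/(\zeta\tau)$ interference shots, and a one-time $k^4/\zeta^2$ shots on the parents. If the parents satisfy the hypotheses of Theorem 3(b), one may take $\zeta=g_\star/16$.*

*Proof sketch of Theorems 1–6.* The form $x^\dagger(M-\lambda_i)x$ has $i-1$ positive directions, and admissible parents span a maximal positive subspace for it. The utility (2) reverses the sign of the form on that subspace. At $s=\lambda_i$ this gives a negative semidefinite form with kernel $\mathbb Ce_i$, whichever maximal positive subspace the parents span. Its negative is within a factor $\kappa_i$ of $|M-\lambda_i|$, so the parents affect only the conditioning. The Ritz value stands in for the unknown $\lambda_i$ (Appendices A–C).

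For the lower bounds, we use vectors on which the form vanishes to build states or Hamiltonians that the data cannot distinguish (Appendix D). Appendices E and F bound the costs.

## 4 Examples and discussion

**Setup.** The following examples are solved in closed form. Take the two-qubit Hamiltonian
$$M=Z\otimes I+\tfrac12I\otimes Z-\tfrac12=\operatorname{diag}(1,0,-1,-2).$$
Give the second player an unrestricted ansatz and the parent $v_1=\cos\varphi\,e_1+\sin\varphi\,e_2$, where $0<\varphi<\pi/2$.

**Baselines.** Apply (1) to $M-s$ for any $s<0$, so that the top two eigenvalues are positive. The parent lies in the kernel of the resulting form. The best response is $-\sin\varphi\,e_1+\cos\varphi\,e_2$, which inherits the whole angle $\varphi$.

VQD maximizes $E(x)-\beta|v_1^\dagger x|^2$. Its best response makes an angle $\psi$ with $e_2$, where $\cot2\psi=\cot2\varphi-1/(\beta\sin2\varphi)$. Thus $\psi>\varphi$ for every $\beta>0$.

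**Results.** Here $\Delta_2=\cos^2\varphi$ and $\kappa_2=1$. The best response under (3) is exactly $e_2$, even for a parent of fidelity one percent.

The direction of the parent's error matters. For $v_1=\cos\varphi\,e_1+\sin\varphi\,e_3$ we get $\kappa_2=\tan(\pi/4+\varphi)$ when $\varphi<\pi/4$. The best response is still exactly $e_2$, but the conditioning diverges at $\varphi=\pi/4$. From that angle on, Theorem 4(b) shows that no rule is exact on a neighbourhood of $M$.

## 5 Conclusions

The interference circuit of QuantumGame supplies enough information to remove inherited error. This is possible precisely when the parents' Ritz values lie above the target eigenvalue. The utility (3) works throughout that range and has the optimal leading sensitivity to ansatz error.

**Future work.** We assume simple eigenvalues and noiseless gates. The absence of spurious maxima and the iteration bound concern the full sphere of states. A particular circuit parameterization may have its own traps, which enter Theorem 3 through $\delta_i$. The lower bounds do not cover objectives that use further observables, such as $M^2$.

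## Appendix A. Calculating the expression of the utility

For $i=1$ the theorems reduce to standard facts about the Rayleigh quotient and the power method. We therefore fix $i\ge2$ and drop the index, writing $\lambda,e,g,\mu,\Delta,\kappa$ and $A=M-\lambda$. Parents are admissible unless stated otherwise.

Let $\mathcal V=\operatorname{span}V$, let $P$ be the orthogonal projector onto it, and let $T=PM|_{\mathcal V}$. For $s<\mu$ and any vector $x$, define
$$w_s=(T-s)^{-1}PA_sx,\quad y_s=x-w_s,\quad p_s=w_s^\dagger A_sw_s,\quad q_s=-y_s^\dagger A_sy_s .$$
Thus $y_s$ is the unique vector of $x+\mathcal V$ with $PA_sy_s=0$, and $p_s=x^\dagger A_sVG(s)^{-1}V^\dagger A_sx$. For a state $x$,
$$E-s=p_s-q_s,\qquad u_s=-p_s-q_s,\qquad \|w_s\|^2\le\frac{p_s}{\mu-s}. \tag{4}$$

**Lemma 7.** *Let $x\notin\mathcal V$ be a state and $\rho=\rho(x)$. Then $y_\rho$ is a Ritz vector for $\rho$, $p_\rho=E-\rho$, and $F=\rho+u_\rho$. For $s<\mu$,*
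$$q_s=(s-\rho)\,y_\rho^\dagger y_s. \tag{5}$$
*For $s\le t<\mu$, the number $y_s^\dagger y_t$ is real and positive, and*
$$\|y_s\|^2\le y_s^\dagger y_t\le\frac{\mu-s}{\mu-t}\|y_s\|^2,\qquad y_s^\dagger y_t\ge\frac{\mu-t}{\mu-s}\|y_t\|^2. \tag{6}$$

*Proof.* Since $\rho\le\lambda<\mu$, a Ritz vector for $\rho$ is not in $\mathcal V$, so it can be scaled to lie in $x+\mathcal V$. It is $A_\rho$-orthogonal to $\mathcal V+\mathbb Cx$, and hence equals $y_\rho$. Therefore $q_\rho=0$, and (4) gives the formulas for $p_\rho$ and $F$.

Because $y_\rho-y_s\in\mathcal V$, we have $y_\rho^\dagger A_sy_s=-q_s$. Subtracting $y_\rho^\dagger A_\rho y_s=0$ gives (5).

With $z=(I-P)x\ne0$, we have $y_s=z-(T-s)^{-1}PMz$. Let $t_j\ge\mu$ be the eigenvalues of $T$, and let $c_j$ be the coordinates of $PMz$ in an orthonormal eigenbasis. Then
$$y_s^\dagger y_t=\|z\|^2+\sum_j\frac{|c_j|^2}{(t_j-s)(t_j-t)},$$
and (6) follows term by term. ∎

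Below we write
$$d=\lambda-\rho\ge0,\qquad h=E-\rho\ge0,\qquad L=\lambda-F=d+h .$$

## Appendix B. Proof of the main exactness theorem

**Value.** For arbitrary parents, whenever $F$ is finite we have $F\le\rho\le\lambda$. For admissible parents, $e\notin\mathcal V$ because $E(e)<\mu$. At $x=e$ we have $w_\lambda=0$ and $q_\lambda=0$. Then (5) gives $\rho(e)=\lambda$, so $F(e)=\lambda$. Applying (5) and (6) to $e$ also shows that, for $s<\lambda$,
$$f=y_s(e)\quad\text{satisfies}\quad PA_sf=0,\qquad f^\dagger A_sf\ge(\lambda-s)\|f\|^2>0. \tag{7}$$

**Angle.** Let $x\notin\mathcal V$. We first prove a Ritz vector estimate of Weinberger's type [16]:
$$S:=\sin^2\angle(y_\rho,e)\le d\,(1/g+1/\Delta). \tag{8}$$
This is trivial if $d\ge g$. Otherwise take $t\in(\lambda_{i+1},\rho)$, and let the columns of $U$ be an orthonormal Ritz basis of $\mathcal V+\mathbb Cx$. Then $U^\dagger A_tU\succ0$, and $A_t$ is invertible with exactly $i$ positive eigenvalues. The vector
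$$r=A_t^{-1}e-U(U^\dagger A_tU)^{-1}U^\dagger e$$
is $A_t$-orthogonal to the columns of $U$. Hence $r^\dagger A_tr\le0$, since otherwise $A_t$ would be positive on an $(i+1)$-dimensional subspace.

By interlacing, all Ritz values other than $\rho$ are at least $\mu$. Expanding $r^\dagger A_tr\le0$ therefore gives
$$\frac1{\lambda-t}\le e^\dagger U(U^\dagger A_tU)^{-1}U^\dagger e\le\frac{1-S}{\rho-t}+\frac S{\mu-t}.$$
Thus $S\le d(\mu-t)/[(\mu-\rho)(\lambda-t)]$. Letting $t\downarrow\lambda_{i+1}$ and using $\mu-\rho\ge\Delta$ proves (8).

Also, $\sin^2\angle(x,y_\rho)\le\|w_\rho\|^2\le h/\Delta$. The triangle inequality for sines of angles and Cauchy–Schwarz give
$$\sin^2\angle(x,e)\le(h+d)(1/g+2/\Delta).$$

**Local maxima.** A state in $\mathcal V$ is not a local maximizer, because it is a limit of states with finite utility. Let $x\notin\mathcal V$ be a local maximizer and put $\mathcal U=\mathcal V+\mathbb Cx$. The function $\rho$ is constant on $\mathcal U\setminus\mathcal V$, so $x$ locally minimizes $E$ on the unit sphere of $\mathcal U$. Local minima of a Rayleigh quotient are global. Hence $x=y_\rho$ and $F(x)=E(x)=\rho$.

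Suppose $\rho<\lambda$. Take $f$ from (7) with $s=\rho$, and multiply it by a phase so that $\operatorname{Re}x^\dagger A_\rho f\ge0$. For small $t>0$, the vector $x_t=x+tf$ satisfies $PA_\rho x_t=0$ and $x_t^\dagger A_\rho x_t>0$. Thus $A_\rho$ is positive definite on $\mathcal V+\mathbb Cx_t$, and the least Ritz value $\rho'$ of this space exceeds $\rho$.

The normalized Ritz vector $y_{\rho'}(x_t)$ has utility $\rho'>F(x)$. By continuity it tends to $x$ as $t\to0$, a contradiction. So $F(x)=\lambda$, and the angle bound shows that $x$ is a multiple of $e$. This proves Theorem 1. ∎

## Appendix C. Error accumulation

*Proof of Theorem 2.* If the parents of player $j<k$ are admissible, Theorem 1 gives $F_j(v_j)=\lambda_j-L_j$. Therefore
$$\mu_{j+1}=\rho_j(v_j)\ge\lambda_j-L_j>\lambda_{j+1}.$$
Admissibility and the bound on $\Delta_i$ follow by induction. The angle bound then follows from Theorem 1.

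Let $C_\pm$ be the compressions of $A_\pm$ to $\mathcal V$, so that $C_+-C_-=T-\lambda\succ0$. The eigenvalues of $C_+^{-1}C_-$ lie in $[0,1)$, and the largest is $\gamma^2$. Interlacing gives $\det C_+\le\prod_{j<i}(\lambda_j-\lambda)$. By Courant–Fischer, the $j$-th largest eigenvalue of $T$ is at least $\rho_j(v_j)$. Hence
$$1-\gamma^2\ge\frac{\det(T-\lambda)}{\det C_+}\ge\prod_{j<i}\Big(1-\frac{L_j}{\lambda_j-\lambda}\Big)\ge1-\sum_{j<i}\frac{L_j}{\lambda_j-\lambda}.\qquad∎$$

In the rest of this appendix, let $p=p_\lambda$, $q=q_\lambda$ and $Q=p+q$. We have $p\ge0$. Also $q\ge0$, by (5) if $x\notin\mathcal V$ and because $y_\lambda=0$ otherwise. The next lemma uses the angular operator from the theory of indefinite inner products [17].

**Lemma 8** (Parents affect only conditioning). *Every state satisfies $\kappa^{-1}\mathcal E\le Q\le\kappa\,\mathcal E$.*

*Proof.* By admissibility, $A_+^{1/2}$ maps $\mathcal V$ bijectively onto $\operatorname{span}(e_1,\dots,e_{i-1})$. Define $K$ on this span by $KA_+^{1/2}v=A_-^{1/2}v$ for $v\in\mathcal V$. Then $\|K\|=\gamma$.

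Put $\alpha=A_+^{1/2}x$ and $\beta=A_-^{1/2}x$, so that $\mathcal E=\|\alpha\|^2+\|\beta\|^2$. Computing $p$ in the basis of $\mathcal V$ that is mapped to $e_1,\dots,e_{i-1}$ gives
$$Q=2p-x^\dagger Ax=2(\alpha-K^\dagger\beta)^\dagger(I-K^\dagger K)^{-1}(\alpha-K^\dagger\beta)-\|\alpha\|^2+\|\beta\|^2 .$$
In singular vector coordinates for $K$, a pair $(\alpha_j,\beta_j)$ with singular value $\sigma\le\gamma$ contributes
$$\frac{1-\sigma}{1+\sigma}\cdot\frac{|\alpha_j+\beta_j|^2}2+\frac{1+\sigma}{1-\sigma}\cdot\frac{|\alpha_j-\beta_j|^2}2 .$$
An unpaired coordinate contributes its squared modulus. All coefficients lie in $[\kappa^{-1},\kappa]$. ∎

**Lemma 9** (The cost of not knowing $\lambda$).

*(a) If $Q\le\Delta/16$, then $L\le(1+8\sqrt{Q/\Delta})\,Q$.*

*(b) If $L\le\Delta$, then $Q\le(1+6\sqrt{L/\Delta})\,L$.*

*Proof.* (a) Let $a=\sqrt{p/\Delta}$ and $b=\sqrt{Q/\Delta}$, so that $a\le b\le1/4$. By (4), $\|y_\lambda\|\ge1-a>0$, so $x\notin\mathcal V$. By (5) and (6), $q\ge d\Delta(1-a)^2/(\Delta+d)$. Rearranging,
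$$q\ge d\big((1-a)^2-q/\Delta\big)=d(1-2a+2a^2-b^2)\ge d(1-2b),$$
where we used $b^2-a^2\le2(b-a)$. Hence
$$L=2d+p-q\le p+\frac{1+2b}{1-2b}\,q\le(1+8b)Q .$$

(b) By (4) and (6),
$$y_\rho^\dagger y_\lambda\le\frac{(\sqrt{\Delta+d}+\sqrt h)^2}{\Delta}=1+\frac{L+2\sqrt{h(\Delta+d)}}\Delta\le1+3\sqrt{L/\Delta}.$$
The last step uses $h(\Delta+d)\le L\Delta$, which holds because $h\le\Delta$. Now substitute $q=d\,y_\rho^\dagger y_\lambda$ into $Q=L+2(q-d)$ and use $d\le L$. ∎

*Proof of Theorem 3.* (a) Put $\epsilon=\kappa\mathcal E^\star+\delta$. Apply Lemmas 8 and 9(a) to states of the ansatz whose errors tend to $\mathcal E^\star$. The best-response condition then gives
$$L(v_i)\le(1+8\nu)\epsilon\le3\epsilon<\Delta. \tag{9}$$
Lemmas 8 and 9(b) now give
$$\mathcal E(v_i)\le\kappa(1+6\sqrt3\,\nu)(1+8\nu)\epsilon\le(1+40\nu)\kappa\epsilon .$$

(b) We prove by induction that $L_j\le2\eta g_\star/H_k$. This holds for $j=1$. If it holds for all $j<i$, then Theorem 2 and $\lambda_j-\lambda_i\ge(i-j)g_\star$ give $\Delta_i\ge(1-2\eta)g_\star$ and $\gamma_i^2\le2\eta$. For $\eta\le10^{-3}$ it follows that $\kappa_i\le1+3\sqrt\eta$ and $\nu\le1.05\sqrt\eta$.

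By (9), $L_i\le2(\mathcal E_i^\star+\delta_i)$, which completes the induction. Part (a) gives the stated bound, since $(1+42\sqrt\eta)(1+3\sqrt\eta)^2\le1+60\sqrt\eta$. ∎

## Appendix D. Proof of the optimality theorem

In this appendix the parents need not be admissible.

**(a) Overlaps do not suffice.** The space $\mathcal V^\perp$ has codimension $i-1$. It therefore meets both $\operatorname{span}(e_1,\dots,e_i)$ and $\operatorname{span}(e_i,\dots,e_n)$ nontrivially. Since $e\notin\mathcal V^\perp$, the form $A$ takes both signs on $\mathcal V^\perp$.

Since $e\notin\mathcal V$, the set $\{w\in\mathcal V^\perp:w^\dagger e\ne0\}$ is the complement of a complex hyperplane in $\mathcal V^\perp$. It is dense and connected, so it contains a unit vector $w$ with $w^\dagger Aw=0$. The reflected state
$$x=e-2(w^\dagger e)w$$
is not a multiple of $e$, yet $V^\dagger x=V^\dagger e$ and $E(x)=\lambda$. A rule that ignores $V^\dagger Mx$ gives $x$ and $e$ the same score. The same holds after multiplying both by any phase, so the rule is not exact.

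**(b) The threshold.** Admissibility is an open condition on $M$, so Theorem 1 proves sufficiency. Now suppose the parents are not admissible. Let
$$\mathcal N=\{f\perp e:\ V^\dagger Af=0\},\qquad\dim\mathcal N\ge n-i\ge i .$$

We claim that $\mathcal N$ contains a unit vector $f$ with $f^\dagger Af=0$. Otherwise $A$ is definite on $\mathcal N$. It must be negative definite, since it has only $i-1$ positive eigenvalues. Choose $0\ne v\in\mathcal V$ with $v^\dagger Av\le0$. Then $A$ is negative semidefinite on $\mathcal N+\mathbb Ce+\mathbb Cv$, so this space has dimension at most $n-i+1$. Hence $v\in\mathcal N+\mathbb Ce$.

But $v$ is $A$-orthogonal to $\mathcal N$, which forces $v\in\mathbb Ce$. Then $AV$ has rank at most $i-2$, and $\dim\mathcal N\ge n-i+1$. This is impossible, because $A$ has only $n-i$ negative eigenvalues. The claim follows.

For small $t>0$, put
$$x=\cos t\,e+\sin t\,f,\qquad r=Ax,\qquad M'=M-rx^\dagger-xr^\dagger .$$
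The vector $r$ is orthogonal to $\mathcal V$, $e$ and $x$. Thus $M'x=\lambda x$, and $M$ and $M'$ have the same compression to $\mathcal V+\mathbb Ce+\mathbb Cx$. Also $M'\to M$ as $t\to0$. By Weyl's inequality, for small $t$ the $i$-th eigenvalue of $M'$ is simple and has eigenvector $x$.

Each multiple of $e$ or $x$ receives the same score under both Hamiltonians. Exactness at $M$ requires some multiple of $e$ to beat every multiple of $x$. Exactness at $M'$ requires the reverse. No rule does both.

**(c) The constant.** Let $f_1=e_{i-1}/\sqrt{g_{i-1}}$ and $f_2=e_{i+1}/\sqrt{g_i}$, so that $f_1^\dagger Af_1=1$ and $f_2^\dagger Af_2=-1$. For small $t>0$, define
$$z_\pm=\frac{f_1\pm f_2}{1\mp\gamma},\qquad c_\pm=\sqrt{1-t^2\|z_\pm\|^2},\qquad x_\pm=tz_\pm\pm c_\pm e,$$
$$v=f_1+\gamma f_2+\omega e,\qquad\omega=-\frac{t\,(f_1+\gamma f_2)^\dagger(z_+-z_-)}{c_++c_-}.$$
Take the parents to be $e_1,\dots,e_{i-2}$ and $v/\|v\|$. They are admissible, with $\gamma_i=\gamma$. Since $\omega=O(t)$, the margin $\Delta_i$ has a positive limit as $t\to0$.

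The choice of $\omega$ gives $v^\dagger x_+=v^\dagger x_-$. Direct calculation gives $v^\dagger Ax_\pm=t$ and $x_\pm^\dagger Ax_\pm=0$. All overlaps and matrix elements of $x_\pm$ with the other parents vanish. So $x_+$ and $x_-$ produce identical data, while
$$\mathcal E(x_\pm)=\frac{2t^2}{(1\mp\gamma)^2}.$$
The ratio of these errors is $\kappa^2$. This proves Theorem 4. ∎

## Appendix E. Convergence analysis

Fix a round of Algorithm 1 and put $D=\lambda-s$. Since $\lambda_n\le\rho\le\lambda$ and $\tau\le W$, we have $\tau\le D\le2W$ and $-W\preceq A_s\preceq2W$.

**Lemma 10.** *We have $\|B_s\|\le\Lambda$, and the top eigenvalue $\beta_1$ of $B_s$ is at least $D$. Every eigenvalue below $3D/4$ is at most $\beta_1-\bar g/8$.*

*Proof.* Write a state as $x=Px+z$. Then $p_s(Px)\le2W\|Px\|^2$. By Lemma 8,
$$p_s(z)=\|(T-s)^{-1/2}PMz\|^2\le p_\lambda(z)\le\kappa W\|z\|^2 .$$
Since $\sqrt{p_s}$ is a seminorm, $p_s(x)\le(2+\kappa)W$. Hence $-7\kappa W\le u_s(x)\le2W$. The vector $f$ in (7) has $p_s(f)=0$, so $\beta_1\ge D$.

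The last assertion is immediate if $D>g/2$. If $D\le g/2$, then $A_s$ is invertible and has $i$ positive eigenvalues. By (4), $B_s$ arises by reversing the sign of this form on the positive subspace $\mathcal V$ and leaving it unchanged on the $A_s$-orthogonal complement. So $B_s$ has exactly one positive eigenvalue. Multiplication verifies the identity in
$$B_s^{-1}=A_s^{-1}-2VG(s)^{-1}V^\dagger\succeq-(2/g+2/\Delta)I .$$
All the other eigenvalues of $B_s$ are therefore at most $-\bar g/4$. ∎

**Lemma 11.** *If a state satisfies $u_s(x)\ge D/2$, then $x\notin\mathcal V$ and $\rho(x)-s\ge D/4$. If also $D\le\Delta/4$, then $L(x)\le11D$.*

*Proof.* Write $u=u_s(x)$, $m=\mu-s=\Delta+D$, and $X=-q_s=u+p_s>0$. Positivity of $X$ shows that $x\notin\mathcal V$ and, by (5), that $\rho>s$. By (4)–(6),
$$X\le\frac{\rho-s}{\mu-\rho}\,(\sqrt m+\sqrt{p_s})^2. \tag{10}$$
Cauchy–Schwarz gives $(\sqrt m+\sqrt{p_s})^2\le X(1+m/u)$. Substituting $\mu-\rho=m-(\rho-s)$ yields
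$$\rho-s\ge(2/m+1/u)^{-1}\ge D/4 .$$

If $D\le\Delta/4$, then (10) and $p_s\le X$ give $\sqrt X\le\sqrt{Dm/\Delta}+\sqrt X/2$. Thus $X\le5D$ and $E-s=p_s+X\le10D$. It follows that $L\le D+(E-s)\le11D$. ∎

*Proof of Theorem 5.* A uniform complex state has squared overlap at most $t$ with a fixed state with probability $1-(1-t)^{n-1}\le nt$. Except with probability $\xi$, every round therefore starts with weight at least $\xi/(nR)$ on a top eigenvector of $B_s$.

Step 3 is the power method for $I+B_s/\Lambda$, whose spectrum lies in $[0,2]$. By Lemma 10, after $N$ steps the weight on eigenvalues of $B_s$ below $3D/4$ is at most
$$\frac{nR}{\xi}\Big(1-\frac{\bar g}{16\Lambda}\Big)^{2N}\le\frac\tau{8\Lambda}.$$
Hence $u_s(x)\ge3D/4-\tau/4\ge D/2$. By Lemma 11, the next round has $D'\le3D/4+\tau$. The last round thus has $D\le5\tau\le\Delta/4$, and its output has $L\le55\tau=\epsilon$.

For the whole game, give each player failure probability $\xi/k$ and tolerance
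$$\epsilon=\frac{g_\star}4\min(\phi^2,1/H_k).$$
Inductively, Theorem 2 gives $\Delta_i\ge3g_\star/4$ and $\kappa_i\le3$. We may therefore use $\Lambda=21W$ and the lower bound $3g_\star/4$ for $\bar g$. Theorem 2 also gives $\sin^2\angle(v_i,e_i)\le4\epsilon/g_\star\le\phi^2$. Summing $NR$ over the $k<n$ players proves the bound. ∎

## Appendix F. Shot-noise analysis

*Proof of Theorem 6.* Let $\Gamma(s)=Y^\dagger A_sY$ and $\Sigma=\operatorname{diag}(\zeta I_{i-1},\tau)$. Estimate

- the entries of $V^\dagger V$ and $V^\dagger MV$ to accuracy $\zeta/(3k)$;
- the entries of $V^\dagger x$ and $V^\dagger Mx$ to accuracy $\frac13\sqrt{\zeta\tau/k}$;
- the energy $E(x)$ to accuracy $\tau$.

Sampling a Pauli term in proportion to its absolute coefficient gives unbiased outcomes in $[-1,1]$ for each real or imaginary part. Hoeffding's inequality and a union bound give the stated shot counts.

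When all estimates succeed, the estimated Hermitian pencil $\widehat\Gamma(s)$ has block errors at most $\zeta$, $\sqrt{\zeta\tau}$ and $\tau$ for all $|s|\le2$. Thus $-2\Sigma\preceq\widehat\Gamma(s)-\Gamma(s)\preceq2\Sigma$. Define
$$\widehat\rho=\sup\{s\in[-2,2]:\widehat\Gamma(s)\succ2\Sigma\},\qquad\widehat F=2\widehat\rho-\widehat E-\tau,$$
with $\sup\emptyset=-\infty$. Every $s$ in this set has $\Gamma(s)\succ0$. Hence $\widehat F\le F$.

Now let $L\le\Delta/120$. Put $t=6h+9\tau\le\Delta/8$ and $s=\rho-t\in[-2,\lambda]$. From $PA_sx=PA_\rho x+tPx$ we get $p_s\le2h+2t^2/\Delta$. Consequently
$$u_s(x)=h+t-2p_s\ge t/2-3h>4\tau .$$
Since $G(s)-4\zeta I\succeq G(s)/2$, the Schur complement of the parent block in $\Gamma(s)-4\Sigma$ is at least $u_s(x)-4\tau>0$. So $\Gamma(s)\succ4\Sigma$, and $\widehat\rho\ge\rho-t$. It follows that
$$\widehat F\ge F-2t-2\tau\ge F-12L-20\tau .$$

Finally, suppose the parents satisfy the hypotheses of Theorem 3(b), so that $\mathcal E_j(v_j)\le3\eta g_\star/H_k$. The matrix $(e_l^\dagger v_j)_{l,j<i}$ has diagonal entries of modulus at least $\sqrt{1-3\eta}$. Its off-diagonal part $\Xi$ satisfies $\sum_l|l-j|\,|\Xi_{lj}|^2\le3\eta/H_k$ for each $j$. By Cauchy–Schwarz,
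$$\|\Xi c\|^2\le\sum_l\Big(\sum_{j\ne l}\frac1{|l-j|}\Big)\sum_j|l-j|\,|\Xi_{lj}|^2|c_j|^2\le6\eta\|c\|^2 .$$
Hence $V^\dagger V\succeq(\sqrt{1-3\eta}-\sqrt{6\eta})^2I\succeq0.8I$. With $\Delta\ge(1-2\eta)g_\star$, this gives $G(\lambda)\succeq\Delta V^\dagger V\succeq\frac12g_\star I$. So $\zeta=g_\star/16$ is valid. ∎
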